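# A Sharp Logarithmic Limit on Finite-Group Augmentation in Linear Gaussian Partial Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

*Data augmentation (DA)* has been proposed as a black-box substitute for an explicit invariance constraint in causal *partial identification (PI)*. We determine how far it can be pushed when the symmetry group is finite. The setting is a linear Gaussian model with an $m$-dimensional treatment, a linear group action, and the ellipsoidal bounded-confounding solver with a fixed budget. Augmentations may be tailored to the treatment value, the data distribution and the query.

If the treatment covariance is invariant, every nontrivial finite group has a query that the symmetry identifies exactly, but at which no augmentation narrows the PI interval by more than a factor $(1+o(1))\ln m/\sqrt{\ln 2}$. The constant is exact: with isotropic treatments, an explicit group attains this factor at every such identified query. For arbitrary covariance, a hypothesis with invariance error at least of order $\delta^2/\ln^2m$ survives all augmentations at once, where $\delta$ is the slack in the budget.

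The proof rests on a Jordan-type theorem, which we derive from the classification of finite simple groups: every finite subgroup of $\mathrm{GL}_m(\mathbb C)$ has a line with at most $m^{(1/2+o(1))\log_2m}$ images.

## 1 Introduction

When a treatment $X$ and an outcome $Y$ have hidden common causes, observational data usually leave a whole set of causal functions possible. PI reports this set, and background knowledge helps by shrinking it.

The paper *Symmetry-Constrained Causal Partial Identification* (henceforth SCPI) proposes known invariances of the causal function as such knowledge. One can add an invariance constraint to the solver, or run an unmodified solver on augmented data. In a linear Gaussian model, SCPI shows that the second route shrinks the identified set. When the augmentation adds ever larger noise along the symmetry, the set collapses onto invariant hypotheses.

Flips, quarter turns and permutations have no noise level to increase. They also violate SCPI's assumption $\mathbb E[Gx]=x$: a finite linear group preserves an inner product, so that assumption forces $Gx=x$. Still, one might hope to improve the method by choosing each sample's transformation adaptively, or by intersecting the outputs of many runs. A group of order $m!$ offers a great deal of choice.

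This paper measures what that choice is worth, in two matching results:

1. **A limit for every finite group (Section 4.1).** Some purely non-invariant direction has its root mean square prediction inflated by at most $(1+o(1))\ln m/\sqrt{\ln2}$ under every augmentation. For invariant covariance, this caps the narrowing of the interval at a query that the symmetry identifies.

2. **A group that attains it (Section 4.2).** For isotropic Gaussian treatments, the Walsh–Hadamard transform and quadratic sign patterns achieve this factor in every such direction.

The limit does not depend on the order of the group. For signed permutations it drops to $(1+o(1))\sqrt{2\ln m}$, which is again exact.

## 2 Preliminaries

### 2.1 Partial identification in the linear model

Write $\|u\|_A^2:=u^\top Au$. Throughout, $m\ge3$ and $\mathcal G\subset\mathrm{GL}_m(\mathbb R)$ is a nontrivial finite group.

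**Assumption 1** (linear Gaussian model with a valid budget). *The pair $(X,\xi)$ is centered Gaussian with $\Sigma:=\mathrm{Cov}(X)\succ0$, and*
$$Y=f^\top X+\xi,\qquad g^\top f=f\quad\text{for all }g\in\mathcal G.$$
*The confounding strength $\rho:=\mathrm{Var}(\mathbb E[\xi\mid X])^{1/2}$ is at most a given budget $r>0$.*

With $h_{\rm erm}$ the least squares coefficient, the baseline set is the ellipsoid of SCPI's Lemma 2,
$$\mathcal H_{\rm pi}:=\{h:\|h-h_{\rm erm}\|_\Sigma\le r\}.$$
For a convex set $\mathcal H$ and a query $x$, put $\mathcal H(x):=\{h^\top x:h\in\mathcal H\}$, and let $|\mathcal H(x)|$ be the length of this interval. The causal excess risk of $h$ is $\|h-f\|_\Sigma^2$.

### 2.2 Finite symmetries and the explicit constraint

Let $\Pi:=|\mathcal G|^{-1}\sum_g g$. The group average of a hypothesis is $\bar h:=\Pi^\top h$, and $h$ is invariant exactly when $h=\bar h$. For $G_0$ uniform on $\mathcal G$ and independent of $X$, Jensen's inequality bounds SCPI's *invariance error* from below:
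$$E_{\rm inv}(h):=\mathbb E(h^\top X-h^\top G_0X)^2\ \ge\ \|h-\bar h\|_\Sigma^2.\tag{1}$$

Call $x\ne0$ a *null query* if $\Pi x=0$. Examples are the nonzero contrasts $z-gz$ between a treatment and its transform. Every invariant hypothesis vanishes at a null query, so the explicit constraint $E_{\rm inv}=0$ returns the single point $\{0\}$ there. Any width that DA leaves at such a query is uncertainty that the symmetry could have removed.

### 2.3 Adaptive augmentation

An *augmentation* is a Markov kernel $K$ from $\mathbb R^m$ to $\mathcal G$. It draws $G\sim K(X,\cdot)$, independently of $\xi$ given $X$, and passes $(GX,Y)$ to the solver. The kernel may be designed with full knowledge of the distribution and the query. As in SCPI's analysis, the solver returns
$$\mathcal H_K:=\{h:\|h-h_K\|_{\Sigma_K}\le r\},\qquad \Sigma_K:=\mathbb E[GX(GX)^\top],\qquad h_K:=\Sigma_K^{-1}\mathbb E[GX\,Y].$$
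Here $\Sigma_K\succ0$, because $u^\top\Sigma_Ku\ge\mathbb E\min_g(u^\top gX)^2>0$ for $u\neq0$. The interval at $x$ has length $2r\|x\|_{\Sigma_K^{-1}}$. Averaging $K(z,\cdot)$ with $K(-z,\cdot)$ centers $GX$ and leaves $\Sigma_K$ unchanged.

We study the best single run for a query, and the intersection of all runs:
$$\mathrm{gain}(x):=\sup_K\frac{|\mathcal H_{\rm pi}(x)|}{|\mathcal H_K(x)|},\qquad\qquad \mathcal H_{\rm all}:=\bigcap_K\mathcal H_K.$$

## 3 Causal Implications of Adaptive Augmentation

Both objects are governed by the *orbit norm*
$$\|u\|_{\mathcal G}^2:=\mathbb E\max_{g\in\mathcal G}(u^\top gX)^2=\max_K\|u\|_{\Sigma_K}^2.\tag{2}$$
The equality holds because a kernel can pick the maximizing $g$ for each $X$.

**Lemma 1** (what survives every run). *Under Assumption 1,*
$$\{h:\|h-f\|_{\mathcal G}\le r-\rho\}\ \subseteq\ \mathcal H_{\rm all}\ \subseteq\ \{h:\|h-f\|_{\mathcal G}\le r+\rho\}.$$
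*In particular, every $\mathcal H_K$ contains $f$.*

**Lemma 2** (the best run for one query). *Under Assumption 1, for every $x\ne0$,*
$$\min_K\|x\|_{\Sigma_K^{-1}}=\max\{u^\top x:\|u\|_{\mathcal G}\le1\}.$$

*Proof.* Both lemmas are proved in Appendix A.5. ∎

Thus DA excludes a wrong hypothesis by moving samples to where its predictions are far off. Sharpening in every non-invariant direction requires *every* such direction to have a large orbit norm.

A union bound limits the effect to order $\sqrt{\ln|\mathcal G|}$ when $\Sigma=I$ and $\mathcal G\subset\mathrm O(m)$. For the symmetric group this is worse than the trivial bound $\sqrt m$. We need an argument that does not count group elements.

## 4 The Limit of Finite-Group Augmentation

Fix a sufficiently large absolute constant $C$, and define
$$\Lambda_\pm^2:=\frac{(\ln m)^2}{\ln2}\pm C\ln m\,\ln\ln m.$$
We use $\Lambda_-$ only for large $m$. Both numbers are $(1+o(1))\ln m/\sqrt{\ln2}$.

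### 4.1 A lower bound for every finite group

**Theorem 1** (asymmetry that no augmentation removes). *Under Assumption 1, there is a vector $u$ with*
$$\bar u=0,\qquad\|u\|_\Sigma=1,\qquad\|u\|_{\mathcal G}\le\Lambda_+.$$

*(i) The hypothesis $h:=f+(r-\rho)u/\Lambda_+$ lies in $\mathcal H_{\rm all}$, and*
$$E_{\rm inv}(h)\ \ge\ \|h-\bar h\|_\Sigma^2=\|h-f\|_\Sigma^2=\frac{(r-\rho)^2}{\Lambda_+^2}.$$

*(ii) If $\Pi X$ and $X-\Pi X$ are uncorrelated, then $x:=\Sigma u$ is a null query with*
$$\mathrm{gain}(x)\le\Lambda_+,\qquad\qquad|\mathcal H_{\rm all}(x)|\ge\frac{1-\rho/r}{\Lambda_+}\,|\mathcal H_{\rm pi}(x)|.$$

*If $g\Sigma g^\top=\Sigma$ for all $g$, then the condition in (ii) holds, and the null queries obeying these two bounds span $\ker\Pi$.*

*Proof.* Given in Appendix A.1. ∎

Part (i) calibrates DA against the explicit constraint $E_{\rm inv}\le\epsilon$. All augmentations together cannot enforce it for any $\epsilon<(r-\rho)^2/\Lambda_+^2$, whatever the covariance. The reason is that even an enormous finite group moves some line to few places.

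**Proposition 1** (every finite linear group has a short orbit). *Let a finite group act linearly on a complex vector space $V$ with $1\le\dim V\le m$. Then the orbit of some line in $V$ consists of $N$ lines, where*
$$\log_2N\le\tfrac12(\log_2m)^2+O(\ln m\,\ln\ln m)$$
*with an absolute implied constant. The coefficient $\frac12$ cannot be lowered.*

*Proof.* Given in Appendix A.3. It uses the classification of finite simple groups. ∎

**Remark 1** (richer solvers). The vector $u$ depends only on $\mathcal G$ and $\Sigma$. Let $f$ be any invariant function, possibly nonlinear, and put $h(z):=f(z)+(r-\rho)u^\top z/\Lambda_+$. By (2), the residual $Y-h(GX)$ is within $r-\rho$ of $\xi$ in $L^2$ under every augmentation. Hence $\|\mathbb E[Y-h(GX)\mid GX]\|_{L^2}\le r$. So $h$ also survives a solver that bounds the full conditional mean, provided its hypothesis class contains $h$.

### 4.2 A group that attains the bound

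**Theorem 2** (the constant is exact). *For every sufficiently large $m$ there is a finite group $\mathcal G\subset\mathrm O(m)$, with nonzero invariant vectors, such that for $\Sigma=I$*
$$\|u\|_{\mathcal G}\ge\Lambda_-\|u-\bar u\|\qquad\text{for all }u.$$
*Under Assumption 1 with this group and covariance:*

*(i) every $h\in\mathcal H_{\rm all}$ has $\|h-\bar h\|^2\le(r+\rho)^2/\Lambda_-^2$;*

*(ii) every null query has $\mathrm{gain}(x)\ge\Lambda_-$.*

*Proof.* Given in Appendix A.2. ∎

Taking the supremum over nontrivial finite groups and their invariant covariances, the two theorems give
$$\boxed{\ \sup_{\mathcal G,\Sigma}\ \inf_{x\text{ null}}\ \mathrm{gain}(x)=\frac{\ln m}{\sqrt{\ln2}}+O(\ln\ln m).\ }$$
This holds for every $\rho\le r$, since the width of a single run does not depend on the confounding.

### 4.3 Permutation symmetries

Many symmetries used in practice only rearrange coordinates or change their signs. For these the limit is lower, and the proof is elementary.

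**Proposition 2** (signed permutations). *If $\mathcal G$ consists of signed permutation matrices, then the first assertion of Theorem 1 and its parts (i) and (ii) hold with $\sqrt{2\ln m+2}$ in place of $\Lambda_+$. For the group of all signed permutations and $\Sigma=I$, every nonzero query is null and has gain at least $(1-o(1))\sqrt{2\ln m}$.*

*Proof.* Given in Appendix A.4. ∎

## 5 Related Work

**Symmetry in causal inference.** Akbar et al. (2025) treat outcome-invariant DA as a soft intervention and study point estimation. SCPI supplies our model, solver and metrics. Akbar et al. (2026) develop that framework further, proving that DA preserves validity and giving observable conditions for sharpening. The validity step in Lemma 1 follows their idea that DA dilutes confounding. Our contribution is a converse over all adaptive augmentations, with a matching construction.

**Augmentation versus invariance.** Chen et al. (2020) analyze DA as orbit averaging. Tahmasebi et al. (2026) and Klintebäck et al. (2026) ask how many transformations make a fitted estimator invariant. That concerns the center of $\mathcal H_K$, which uniform augmentation makes exactly invariant. Our question concerns the set around the center.

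**Optimal design.** Lemma 2 applies the duality argument of Elfving (1952) and Kiefer & Wolfowitz (1960) to augmentation kernels. The maximum inside (2) is, up to absolute values, the max filter of Cahill et al. (2022).

**Finite linear groups.** Jordan's theorem, in the sharp form of Collins (2007), gives an abelian normal subgroup of index at most $(m+1)!$ for $m\ge71$. This yields only $N\le(m+1)!$. The closest geometric result is Green's (2020) bound $O(1/\sqrt{\ln m})$ on the width of finite transitive subsets of the sphere. It addresses arbitrary rather than Gaussian inputs, and corresponds to the scale $\sqrt{m/\ln m}$ here. Tiep (2016) proves that finite linear groups have semi-invariant polynomials of degree $O(m)$. Our reduction to primitive groups is standard in this literature. We know of no earlier statement of Proposition 1.

**The construction.** The group in Theorem 2 is built from a subgroup of the real Clifford group (Nebe et al., 2001). Flattening a vector by random signs and a Hadamard transform is due to Ailon & Chazelle (2009). The counting step follows the list-decoding idea of Gopalan et al. (2008), which combines a Johnson bound with a count of exceptional codewords.

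## 6 Examples

### 6.1 Flips and quarter turns

SCPI's optical device experiment augments $3\times3$ images by flips, quarter turns and additive noise. Consider the flips and quarter turns under Assumption 1. Let $u$ be $+1$ on two opposite corners, $-1$ on the other two, and $0$ elsewhere. Each transformation sends $u$ to $\pm u$, and a quarter turn sends it to $-u$. Hence $\bar u=0$ and $\|u\|_{\Sigma_K}=\|u\|_\Sigma$ for every $K$. No choice of flips and turns contracts the ellipsoid along $u$.

### 6.2 Correlated invariant and non-invariant parts

Let $\mathcal G$ flip the sign of the second coordinate. Let $\Sigma$ be the identity, except for a correlation $c$ between the first two coordinates. Uniform flips give $\Sigma_K=I$, so the null query $e_2$ has gain at least $(1-c^2)^{-1/2}$. All null queries are multiples of $e_2$, so the condition in Theorem 1(ii) cannot be dropped.

## 7 Limitations, Assumptions and Future Work

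**Hardest queries.** The logarithmic law concerns the hardest null queries, and others can do much better. For all sign flips and $\Sigma=I$ we have $\|u\|_{\mathcal G}\ge\sqrt{2/\pi}\,\|u\|_1$. By Lemma 2, the query $(1,\dots,1)$ then has gain at least $\sqrt{2m/\pi}$.

**What counts as augmentation.** Samples stay in their orbits, and the budget and query are fixed. Replacing $X$ or $x$ by its group average imposes invariance directly and falls outside the lower bound.

**Finite groups and Gaussian data.** Finiteness matters: for $\mathrm O(m)$ and $\Sigma=I$, the orbit norm is $\sqrt m\,\|u\|$. The proof also uses Gaussian tails. We do not treat general compact groups or heavy-tailed treatments.

**Constants and computation.** The results concern population distributions, and $C$ is not made explicit. We do not claim that the optimal kernel is efficiently computable.

## 8 Conclusion

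In the linear Gaussian model with invariant covariance, augmentation by a finite group can guarantee a narrowing of about $1.2\ln m$ across null queries, and asymptotically no more. An explicit constraint identifies these same queries exactly. Adapting the augmentation to the data and the query cannot close this gap.

## A Proofs

We write $\lg$ for $\log_2$. All implied constants are absolute.

### A.1 Proof of Theorem 1—Asymmetry that no augmentation removes

The space $V_0:=\ker\Pi^\top$ is stable under every $g^\top$, and it is nonzero because $\mathcal G$ is nontrivial. Apply Proposition 1 to its complexification, and then Lemma 3 of Appendix A.5. This gives $u\in V_0$ with $\|u\|_\Sigma=1$ and
$$\|u\|_{\mathcal G}^2\le2\ln N+2\le(\ln2)(\lg m)^2+O(\ln m\ln\ln m)\le\Lambda_+^2.$$

**Surviving hypothesis.** By Lemma 1, both $f\pm(r-\rho)u/\Lambda_+$ lie in $\mathcal H_{\rm all}$. Each has group average $f$, so (i) follows from (1).

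**Hard query.** The condition in (ii) reads $\Pi\Sigma(I-\Pi^\top)=0$. Since $u=(I-\Pi^\top)u$, the query $x=\Sigma u$ is null. It satisfies $\|x\|_{\Sigma^{-1}}=1$ and $u^\top x=1$. Thus $|\mathcal H_{\rm pi}(x)|=2r$, while Lemma 2 gives $|\mathcal H_K(x)|\ge2r/\Lambda_+$ for all $K$. The two hypotheses above give $|\mathcal H_{\rm all}(x)|\ge2(r-\rho)/\Lambda_+$.

**Invariant covariance.** Averaging $g\Sigma=\Sigma g^{-\top}$ gives $\Pi\Sigma=\Sigma\Pi^\top$, which implies the condition in (ii). Now run the argument in each summand of a decomposition of $V_0$ into real irreducible subspaces. Both norms are constant on orbits, and a nonzero orbit spans its irreducible summand. The admissible vectors $u$ therefore span $V_0$, and the queries $\Sigma u$ span $\Sigma V_0=\ker\Pi$. ∎

### A.2 Proof of Theorem 2—The constant is exact

**The group.** Let $n=2^t$ with $t\ge2$, and index coordinates by $z\in\mathbb F_2^t$. Let $\mathcal R$ be the space of polynomial functions $\mathbb F_2^t\to\mathbb F_2$ of degree at most two. Then $|\mathcal R|=2^{1+t+\binom t2}\ge2^{t^2/2}$. Let $\mathcal C_t\subset\mathrm O(n)$ be generated by
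$$F:=n^{-1/2}\big((-1)^{y\cdot z}\big)_{y,z},\qquad D_\phi:=\mathrm{diag}\big((-1)^{\phi(z)}\big),\quad\phi\in\mathcal R.$$

To see that $\mathcal C_t$ is finite, let $T_a$ be the permutation matrix of $z\mapsto z+a$. The matrices $T_aD_\psi$ with $\psi$ affine form a finite group $\mathcal E$ that spans all $n\times n$ matrices. Conjugation by $D_\phi$ preserves $\mathcal E$, since $\phi(z+a)+\phi(z)$ is affine in $z$. Conjugation by $F$ exchanges $T_a$ and $D_{a\cdot z}$. So $\mathcal C_t$ maps to the finite group $\mathrm{Aut}(\mathcal E)$, with kernel $\{\pm I\}$.

We claim that for $X\sim\mathcal N(0,I_n)$ and every unit vector $u$,
$$\|u\|_{\mathcal C_t}^2\ge t^2\ln2-O(t\ln t).\tag{3}$$

**Flattening.** For uniform $\phi\in\mathcal R$, the values at any four distinct points are independent and uniform. To check this, it suffices to find a quadratic equal to $1$ at a prescribed point and $0$ at the other three. Translate the prescribed point to $0$. The others, $z_1,z_2,z_3$, are distinct and nonzero. So there are linear forms with $\psi(z_1)=\psi(z_2)=1$ and $\psi'(z_3)=1$, and $(1+\psi)(1+\psi')$ works.

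It follows that each coordinate of $FD_\phi u$ has fourth moment at most $3/n^2$. Hence the orbit of $u$ contains a unit vector $v$ with
$$\sum_zv_z^4\le3/n.\tag{4}$$

**Few quadratics are biased.** Put $b(\phi):=n^{-1}\sum_z(-1)^{\phi(z)}$, and consider the bilinear form $B_\phi(y,z):=\phi(y+z)+\phi(y)+\phi(z)+\phi(0)$. Then
$$b(\phi)^2=\frac1{n^2}\sum_y(-1)^{\phi(y)+\phi(0)}\sum_z(-1)^{B_\phi(y,z)}\le2^{-\mathrm{rank}B_\phi}.$$
Set $\varepsilon:=1/t$ and $\mathcal B:=\{\phi:|b(\phi)|>\varepsilon^2/6\}$. Members of $\mathcal B$ have $\mathrm{rank}B_\phi\le2\lg(6t^2)$. At most $2^{2ts}$ binary $t\times t$ matrices have rank at most $s$, and each bilinear form arises from at most $2^{t+1}$ quadratics. Therefore $|\mathcal B|\le2^{O(t\ln t)}$.

**Few quadratics leave $v$ correlated with itself.** Let $\mathcal L:=\{\phi:v^\top D_\phi v>\varepsilon\}$. Choose a maximal family $\phi_1,\dots,\phi_J\in\mathcal L$ with $\phi_i+\phi_j\notin\mathcal B$ for $i\ne j$. By Cauchy–Schwarz and (4),
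$$J^2\varepsilon^2\le\Big(\sum_zv_z^2\sum_i(-1)^{\phi_i(z)}\Big)^2\le3\sum_{i,j}b(\phi_i+\phi_j)\le3J+\frac{J^2\varepsilon^2}2.$$
Thus $J\le6t^2$. By maximality the translates $\phi_i+\mathcal B$ cover $\mathcal L$, so $|\mathcal L|\le2^{O(t\ln t)}$.

**Gaussian comparison.** Greedy selection gives
$$M\ge|\mathcal R|/|\mathcal L|\ge2^{t^2/2-O(t\ln t)}$$
quadratics whose pairwise sums avoid $\mathcal L$. The corresponding vectors $D_\phi v$, say $v_1,\dots,v_M$, lie in the orbit of $u$ and satisfy $\|v_i-v_j\|^2\ge2(1-\varepsilon)$ for $i\neq j$.

The Sudakov–Fernique inequality says that, among centered Gaussian vectors, larger increment variances give a larger expected maximum. With independent standard normals $\zeta_i$, it yields
$$\|u\|_{\mathcal C_t}\ge\mathbb E\max_iv_i^\top X\ge\sqrt{1-\varepsilon}\;\mathbb E\max_{i\le M}\zeta_i\ge\sqrt{1-\varepsilon}\,\big(\sqrt{2\ln M}-O(1)\big).$$
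Squaring proves (3).

**General dimension.** Take $t=\lfloor\lg(m-1)\rfloor$. Let $\mathcal G$ act by $\mathcal C_t$ on the first $n$ coordinates and trivially on the remaining $m-n\ge1$. Split $u=(u_1,u_0)$ and $X=(X_1,X_0)$ accordingly. Since $-I\in\mathcal C_t$, we have $u-\bar u=(u_1,0)$ and
$$\max_{g\in\mathcal G}|u^\top gX|=\max_{g\in\mathcal C_t}|u_1^\top gX_1|+|u_0^\top X_0|.$$
As $t=\lg m-O(1)$, inequality (3) gives $\|u\|_{\mathcal G}\ge\Lambda_-\|u_1\|$.

Part (i) follows by applying this to $h-f$ and using Lemma 1. A null query has the form $x=(x_1,0)$, so $u^\top x\le\|x\|\,\|u\|_{\mathcal G}/\Lambda_-$ for all $u$. Lemma 2 then gives (ii). ∎

### A.3 Proof of Proposition 1—Every finite linear group has a short orbit

Denote the group by $\mathcal G$, and put $\lambda:=\lg(2+\lg m)$. We show that whenever $\dim V\ge2$, there are a subgroup $H$ and a nonzero $H$-stable subspace $W$ such that
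$$a:=\lg\frac{\dim V}{\dim W}\ge1,\qquad\lg[\mathcal G:H]\le\tfrac12a^2+O(\lambda a).\tag{5}$$
Iterate until the subspace is a line. The successive values $a_i$ sum to at most $\lg m$, so $\sum a_i^2\le(\lg m)^2$. The stabilizer of the final line has index $N$ with $\lg N\le\frac12(\lg m)^2+O(\lambda\lg m)$, as required.

To prove (5), replace $\mathcal G$ by its image in $\mathrm{GL}(V)$.

**Reducible case.** Take $H=\mathcal G$, and let $W$ be an irreducible summand of least dimension.

**Imprimitive case.** Suppose $V$ is irreducible and its restriction to some normal subgroup has $j\ge2$ isotypic components. By Clifford's theorem, $\mathcal G$ permutes them transitively. Let $W$ be one of them and $H$ its stabilizer. Then $[\mathcal G:H]=j=2^a$.

In the remaining cases $V$ is irreducible and every normal subgroup acts isotypically. In particular, abelian normal subgroups act by scalars. Let $Z\ne\mathcal G$ be the subgroup of scalars, and let $M/Z$ be a minimal normal subgroup of $\mathcal G/Z$. It is either elementary abelian or a power of a nonabelian simple group.

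**Elementary abelian case.** Let $M/Z$ have exponent $p$. Commutators in $M$ are scalar $p$-th roots of unity, and they define a $\mathcal G$-invariant alternating form on $M/Z$. The center of $M$ is abelian and normal in $\mathcal G$, so it equals $Z$. The form is therefore nondegenerate, and $M/Z\cong\mathbb F_p^{2t}$ with $t\ge1$.

Let $A/Z$ be a maximal isotropic subspace, so that $A$ is abelian. There are $\prod_{i=1}^t(p^i+1)$ such subspaces, which bounds the index of the normalizer $N_{\mathcal G}(A)$.

Exactly $p^t$ characters of $A$ extend the scalar character of $Z$. By nondegeneracy, $M$ permutes them transitively. Hence $V$ splits into $p^t$ weight spaces of $A$, all of the same dimension. Let $W$ be one, and let $H$ be its stabilizer in $N_{\mathcal G}(A)$. Then $a=t\lg p$, and
$$\lg[\mathcal G:H]\le a+t+\tfrac12t(t+1)\lg p\le\tfrac12a^2+\tfrac52a.$$

**Nonabelian case.** Let $M/Z=S_1\times\dots\times S_k$, with each $S_i$ isomorphic to a nonabelian simple group $S$. Let $Q_i$ be the commutator subgroup of the preimage of $S_i$. It is *quasisimple*, meaning perfect and simple modulo its center, and $\mathcal G$ permutes the $Q_i$. Distinct $Q_i$ commute: taking the commutator with a fixed element of $Q_j$ is a homomorphism from the perfect group $Q_i$ to $Z$.

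The normal subgroup $Q_1\cdots Q_k$ acts isotypically, with irreducible type $U_1\otimes\dots\otimes U_k$. Each $U_i$ is faithful for $Q_i$, so it has dimension at least two. Hence $k\le\lg m$.

Put $Q:=Q_1$ and write $V=U_1\otimes R$. Here $Q$ acts on the first factor, and its centralizer $C_{\mathcal G}(Q)$ acts on the second. The normalizer of $Q$ has index at most $k$. Its quotient by $QC_{\mathcal G}(Q)$ embeds in $\mathrm{Out}(Q)$, which embeds in $\mathrm{Out}(S)$.

Take $B\le Q$ and $U_0\subset U_1$ from Lemma 4 below. Set $H:=BC_{\mathcal G}(Q)$ and $W:=U_0\otimes R$. Then
$$[\mathcal G:H]\le k\,|\mathrm{Out}(S)|\,[Q:B].$$
Since $\lg k\le\lambda$ and $\lg(2+a)\le\lambda$, Lemma 4 gives (5).

**Sharpness.** By (3) and Lemma 3, every orbit of $N$ lines of $\mathcal C_t$ in $\mathbb C^{2^t}$ satisfies $2\ln N+2\ge t^2\ln2-O(t\ln t)$. That is, $\lg N\ge t^2/2-O(t\ln t)$. ∎

### A.4 Proof of Proposition 2—Signed permutations

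**Limit.** Some vector $(I-\Pi^\top)e_i$ is nonzero. Its images all have the form $\pm(I-\Pi^\top)e_j$, so its line has an orbit of size at most $m$. Apply Lemma 3 and continue as in Appendix A.1.

**Attainment.** For the full group, $\Pi=0$. The orbit norm is constant on orbits, so consider a unit vector with $u_1\ge\dots\ge u_m\ge0$. Write $u=\sum_jc_j(e_1+\dots+e_j)$ with $c_j\ge0$. The triangle inequality gives $\sum_jc_j\sqrt j\ge1$.

Let $S_j$ be the sum of the $j$ largest $|X_i|$, so that $\max_gu^\top gX=\sum_jc_jS_j$. Let $\mu(s):=\mathbb E\max_{i\le s}|X_i|$. Taking one maximum from each of $j$ disjoint blocks shows $\mathbb ES_j\ge j\,\mu(\lfloor m/j\rfloor)$. Hence
$$\|u\|_{\mathcal G}\ge\min_j\sqrt j\,\mu(\lfloor m/j\rfloor).$$
For $j\le\ln^2m$, the factor $\mu(\lfloor m/j\rfloor)$ is $(1-o(1))\sqrt{2\ln m}$. For larger $j$, the product is at least $\mu(1)\ln m$. Lemma 2 converts this into the stated gain. ∎

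### A.5 Supporting lemmas

**Proof of Lemma 1.** Invariance gives $Y=f^\top GX+\xi$, so $h_K-f=\Sigma_K^{-1}\mathbb E[GX\,\xi]$. For every $u$, conditional independence and Cauchy–Schwarz give
$$\mathbb E[u^\top GX\,\xi]=\mathbb E\big[u^\top GX\;\mathbb E[\xi\mid X]\big]\le\rho\,\|u\|_{\Sigma_K}.$$
Taking $u=h_K-f$ shows $\|h_K-f\|_{\Sigma_K}\le\rho$. So $\mathcal H_K$ lies between the $\Sigma_K$-balls about $f$ of radii $r-\rho$ and $r+\rho$. Intersect over $K$ and use (2). ∎

**Proof of Lemma 2.** For every $K$ and $u$, we have $u^\top x\le\|u\|_{\Sigma_K}\|x\|_{\Sigma_K^{-1}}\le\|u\|_{\mathcal G}\|x\|_{\Sigma_K^{-1}}$. This gives one inequality.

For the other, kernels form a closed, bounded, convex subset of $L^2(\mathbb P_X;\mathbb R^{\mathcal G})$, which is weakly compact. The map $K\mapsto\Sigma_K$ is linear and continuous. Its image is thus a compact convex set of positive definite matrices.

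Let $\Sigma_*$ minimize $x^\top\Sigma_K^{-1}x$ over this set, and put $u:=\Sigma_*^{-1}x$. Differentiating along the segment toward any $\Sigma_K$ gives $u^\top\Sigma_Ku\le u^\top\Sigma_*u$. By (2),
$$\|u\|_{\mathcal G}^2=u^\top\Sigma_*u=u^\top x=\|x\|_{\Sigma_*^{-1}}^2.$$
So $u/\|u\|_{\mathcal G}$ attains equality. ∎

**Lemma 3** (short orbits have small orbit norm). *Let $V_0\subseteq\mathbb R^m$ be stable under every $g^\top$. Suppose some line in its complexification has an orbit of $N$ lines. For $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, there is $u\in V_0$ with $\|u\|_\Sigma=1$ and $\|u\|_{\mathcal G}^2\le2\ln N+2$.*

*Proof.* Let $v$ span the line, and put
$$\mathcal O:=\{\mathrm{Re}(e^{i\theta}g^\top v):\theta\in\mathbb R,\ g\in\mathcal G\}\subset V_0.$$
This set is stable under the group. The stabilizer of a line acts on it by roots of unity. Hence $\mathcal O$ is a union of $N$ possibly degenerate ellipses $\{\alpha_j\cos\theta+\beta_j\sin\theta\}$.

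Rescale $v$ so that $\max_{w\in\mathcal O}\|w\|_\Sigma=1$, and let $u$ attain this maximum. On the $j$-th ellipse, the maximum of $(w^\top X)^2$ is $(\alpha_j^\top X)^2+(\beta_j^\top X)^2$. By the normalization, this is the squared length of a centered planar Gaussian vector with covariance at most $I_2$. It exceeds $s$ with probability at most $e^{-s/2}$. Therefore
$$\|u\|_{\mathcal G}^2\le\int_0^\infty\min\{1,Ne^{-s/2}\}\,ds=2\ln N+2.\qquad∎$$

The last lemma uses the following published facts.

- **Classification.** All but finitely many nonabelian finite simple groups are alternating or of Lie type.

- **Alternating groups** (Schur, 1911; James & Kerber, 1981). For $n\ge9$, $|\mathrm{Out}(A_n)|=2$, and the only proper quasisimple cover is $2.A_n$. Its faithful complex representations have dimension at least $2^{\lfloor(n-2)/2\rfloor}$. Every irreducible representation of $A_n$ occurs in a Specht module $S^\mu$. The modules of $\mu$ and of its transpose $\mu'$ have the same restriction to $A_n$. This restriction is irreducible if $\mu\neq\mu'$, and otherwise has two constituents of equal dimension. The dimension of $S^\mu$ is the number of standard tableaux of shape $\mu$, and $S^\mu$ has a nonzero vector fixed by the symmetric group on $\mu_1$ letters.

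- **Groups of Lie type** (Landazuri & Seitz, 1974; Kleidman & Liebeck, 1990, §§5.1 and 5.3). Let $S$ have untwisted rank $\ell$, field parameter $q$ and characteristic $p$. Let $d$ be the dimension of a nontrivial irreducible complex projective representation. Then $|S|\le q^{O(\ell^2)}$ and $|\mathrm{Out}(S)|=O(\ell\lg q)$. With finitely many exceptions $S$, we have $d\ge(q-1)/2$. If $\ell\ge9$, then $S$ is classical and obeys the table below, where $|S|_{p'}$ is the index of a Sylow $p$-subgroup. For these ranks, the universal cover of $\mathrm{PSp}_{2\ell}(3)$ is $\mathrm{Sp}_{2\ell}(3)$.

| $S$ | $d$ is at least | $\lvert S\rvert_{p'}$ is at most |
|---|---|---|
| $\mathrm{PSL}_{\ell+1}(q)$, $\mathrm{PSU}_{\ell+1}(q)$ | $q^{\ell-1}$ | $q^{(\ell^2+5\ell)/2}$ |
| orthogonal, or symplectic with $q$ even | $q^{2\ell-4}$ | $q^{\ell^2+\ell}$ |
| $\mathrm{PSp}_{2\ell}(q)$ with $q$ odd | $q^{\ell-1}$ | $q^{\ell^2+\ell}$ |

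**Lemma 4** (descent in a quasisimple group). *Let $Q$ be a finite quasisimple group with $S=Q/Z(Q)$. Let $U$ be a faithful irreducible complex representation of dimension $d$. There are a subgroup $B$ and a nonzero $B$-stable subspace $U_0$ such that $a:=\lg(d/\dim U_0)\ge1$ and*
$$\lg\big(|\mathrm{Out}(S)|\,[Q:B]\big)\le\tfrac12a^2+O\big(a\lg(2+a)\big).$$

*Proof.* Except in the final case, $U_0$ will be a line and $B$ its stabilizer, so that $a=\lg d\ge1$. The center acts by scalars, so every line has at most $|S|$ images. Any finite list of groups $S$ can therefore be absorbed into the implied constant.

**Alternating groups.** Let $S=A_n$ with $n\ge9$. If $a\ge n/3-1$, any line works, since then $\lg n!=O(a\lg(2+a))$. This covers $Q=2.A_n$. Otherwise $U$ is a constituent of some $S^\mu$ with $\mu_1\ge\mu_1'$. Put $j:=n-\mu_1\ge1$.

Suppose $j>n/3$. Then the diagram has at most $2n/3$ antidiagonals. Indeed, a cell $(b,c)$ in the first row or column has $b+c-1\le\mu_1<2n/3$. Any other cell has $b+c-1\le bc/2+1\le n/2+1\le2n/3$.

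Numbering the antidiagonals in turn, in any order within each, gives a standard tableau. If their sizes are $s_i$, then
$$2d\ge\dim S^\mu\ge\prod_is_i!\ge\prod_i2^{s_i-1}\ge2^{n/3}.$$
So $a\ge n/3-1$, a case already settled.

Suppose instead $j\le n/3$. Then $\mu\neq\mu'$, so $U=S^\mu$. Place $1,\dots,j$ at the start of the first row. Any $j$ of the remaining numbers can fill the lower rows in reading order, giving a standard tableau. Hence
$$a\ge\lg\binom{n-j}j\ge j\lg\frac{n-j}j\ge j.$$
Take a line fixed by $A_{n-j}$. This subgroup has index at most $n^j$, and
$$j\lg n=j\lg j+j\lg\frac{n-j}j+j\lg\frac n{n-j}\le a\lg a+2a.$$

**Lie type of rank at most eight.** Here $\lg(|\mathrm{Out}(S)|\,|S|)=O(\lg q)=O(a)$, so any line works.

**Classical groups of rank at least nine.** Put $w:=\lg q\ge1$. The table gives $\ell w=O(a)$, so $\lg|\mathrm{Out}(S)|=O(a)$.

Let $P\le Q$ be the preimage of a Sylow $p$-subgroup of $S$. It is nilpotent, so each of its irreducible representations is induced from a one-dimensional representation of a subgroup. Applied to a constituent of $U$, this gives a line with at most $d$ images under $P$. That line has at most $d\,|S|_{p'}$ images under $Q$. For the three rows of the table, $\lg(d\,|S|_{p'})$ is at most, respectively,
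$$\frac{a^2}{2w}+O(a),\qquad\frac{a^2}{4w}+O(a),\qquad\frac{a^2}{w}+O(a).$$
Since $\lg5>2$, this settles every group except $\mathrm{PSp}_{2\ell}(3)$.

**The groups $\mathrm{PSp}_{2\ell}(3)$.** View $U$ as a representation of $\mathrm{Sp}_{2\ell}(3)$ with central kernel. The stabilizer of a maximal isotropic subspace is $A\rtimes\mathrm{GL}_\ell(3)$, where $A$ is the additive group of symmetric $\ell\times\ell$ matrices. Its index is $\prod_{i=1}^\ell(3^i+1)\le3^{(\ell^2+3\ell)/2}$.

Since $A$ acts nontrivially, some nontrivial character of $A$ has a nonzero weight space $U_0$. The trace pairing identifies characters of $A$ with quadratic forms over $\mathbb F_3$, on which $\mathrm{GL}_\ell(3)$ acts by change of variables. Diagonalize our form as $\sum_ic_iz_i^2$ with $c_1\ne0$. The substitutions $z_1\mapsto z_1+\sum_{i\ge2}b_iz_i$ produce $3^{\ell-1}$ distinct forms. So the character has an orbit of size $J\ge3^{\ell-1}$.

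The $J$ conjugate weight spaces are linearly independent. For this choice of $U_0$, therefore, $a\ge\lg J\ge(\ell-1)\lg3$. Let $B$ be the stabilizer of $U_0$ in $Q$. Then
$$\lg[Q:B]\le\lg J+\tfrac12(\ell^2+3\ell)\lg3\le\frac{a^2}{2\lg3}+O(a).$$
Again $\lg|\mathrm{Out}(S)|=O(a)$, which completes the proof. ∎
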